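\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[toc,page]{appendix}
\usepackage{algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}

\title{\bf How many times should a graph Laplacian be regularized?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized spectral clustering rescales the adjacency matrix by its inflated row sums. Qing and Wang proposed repeating this step, and asked whether repetition provably helps and which exponents and regularizers are best. We determine the worst-case value of every repetition. Let $\Delta$ be the ratio of the average degree to the smallest degree scale, at least logarithmic, at which communities are to be resolved. We regularize $M$ times and take an entrywise square root in the last step. The errors of estimation and clustering then exceed their usual single-scale bounds by a factor of order at most $\Delta^{2^{-M}}$. This holds for every degree-corrected block model with a positive semidefinite mixing matrix, with no condition on degree heterogeneity, community sizes or eigengaps. The exponent $2^{-M}$ is optimal among all reweightings of the edges that can be computed in $M$ rounds of message passing. Thus $M+1$ regularizations can succeed where every $M$-round rule has uninformative eigenvectors, and $(1+o(1))\log_2\log n$ regularizations are necessary and sufficient to remove the loss on networks with $n$ nodes.
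\end{abstract}

\noindent{\it Keywords:} Multiple regularization; degree-corrected stochastic block model; matrix scaling; multiscale networks

\section{Introduction}
Large networks rarely have one density. Some groups of nodes interact far more than others, and the nodes of one group also differ in activity. The degree-corrected stochastic block model (DCSBM) of \citet{KN} allows both kinds of variation. A spectral method has to accommodate them in a single matrix, where the noise of one part of the network competes with the signal of every other part. Normalizing the adjacency matrix $A$ is meant to keep this competition fair.

The standard choice is the regularized Laplacian $(D+\tau I)^{-1/2}A(D+\tau I)^{-1/2}$, with $D$ the degree matrix \citep{CCT,QR}. Its concentration was established by \citet{LLV} in terms of the largest edge probability. \citet{KW} proved that it leads to optimal rates, up to logarithms, under severe degree heterogeneity, provided that the communities are balanced in size and in total degree parameter. Other powers of $D$ are compared by \citet{AC} and \citet{PH}. When all communities have the same bounded expected degree, the closely related Bethe--Hessian \citep{DCT} reaches the Kesten--Stigum threshold \citep{DM}. Each of these works normalizes once, using degrees. A degree, however, does not tell whether a node is an active member of a sparse community or a quiet member of a dense one, and the two cases need different scalings.

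\citet{QW} applied the regularization again to its own output. This gave dual regularized spectral clustering (DRSC) and, by iteration, multiple regularized spectral clustering (MRSC). They left open whether dual regularization has a theoretical advantage over ordinary regularized spectral clustering (RSC), what the optimal regularizers are, and whether there are optimal exponents in $D_{\tau_2}^{-\alpha}L_{\tau_1}^{\beta}D_{\tau_2}^{-\alpha}$. We answer these three questions in the worst-case sense, reading $\beta$ as an entrywise power.

Our method, square-root MRSC (SMRSC), runs $M-1$ ordinary regularizations and then one with $\alpha=\beta=1/2$. If the degree scales of the network span a ratio $\Delta$, it loses a factor $\Delta^{2^{-M}}$ in signal-to-noise ratio. So one regularization loses $\Delta^{1/2}$, two lose $\Delta^{1/4}$, and $\lceil\log_2\log n\rceil$ lose a constant. The last case gives a spectral method whose guarantee needs no balance or eigengap assumption. We then prove a matching lower bound. It applies to every way of weighting an edge by the depth-$M$ neighbourhoods of its endpoints, even one designed with knowledge of the model parameters. In particular, every function of the degrees suffers a polynomial loss. We know of no earlier result that relates the accuracy of spectral clustering to the number of normalization steps in this way.

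Several ingredients come from earlier work. Without regularizers, the iteration is the symmetric form \citep{KRU} of the scaling algorithm of \citet{SK}. Fast local convergence of symmetrized iterations on positive semidefinite kernels appears in \citet{WR}. Equalizing noise by the square root of a Sinkhorn scaling is the biwhitening of \citet{LZK}, the closest precedent for our algorithm. Their theory concerns the converged scaling and assumes that all means have the same order; see also \citet{DLP} on converged scalings of random matrices. We follow \citet{JKL} and \citet{QW} in using extra eigenvectors weighted by eigenvalues, and our weighted clustering step is adapted from \citet{GMZZ}. The lower bound uses nodes with identical local views, in the spirit of \citet{KMW}.

Section \ref{sec2} describes the model, and Section \ref{sec3} the algorithm and its competitors. Section \ref{sec4} states the upper and lower bounds. Section \ref{sec5} compares SMRSC with RSC, DRSC and MRSC, and Section \ref{sec6} lists limitations. The proofs are in the appendices.

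\section{Problem setup}\label{sec2}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $x'$ for a transpose. Leading eigenvalues are those of largest modulus. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\Omega\in[0,1]^{n\times n}$ be symmetric, with $n\ge3$. The adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}$, $i<j$, are independent Bernoulli$(\Omega_{ij})$ variables. Under the DCSBM, node $i$ belongs to one of $K$ nonempty communities, labelled $g_i$, and
\[
\Omega_{ij}=\theta_i\theta_jP_{g_ig_j},\qquad \theta_i>0 .
\]
The mixing matrix $P$ is symmetric and nonnegative, and is normalized to have unit diagonal. It may be singular. If $\theta$ is constant on each community, the model is a stochastic block model (SBM).

Call $\delta_i=n\Omega_{ii}$ the \emph{intrinsic degree} of node $i$. It is the degree that $i$ would have in a network made of copies of itself. Throughout, we fix a \emph{resolution} $\delta\ge24\log n$ and put
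\[
\bar d=\one'\Omega\one/n,\qquad \Delta=1+\bar d/\delta\le n .
\]
The resolution is an input of the algorithm. It is not an assumption on the model, and nodes may have arbitrarily small degrees.

Let $\kappa\ge1$ be such that
\begin{equation}\label{kappa}
(\Omega x)_i\le\kappa\sqrt{\Omega_{ii}\;x'\Omega x}\qquad\text{for all $i$ and all $x\ge0$}.
\end{equation}
By Cauchy--Schwarz, $\kappa=1$ works for every positive semidefinite $\Omega$, and so for every random dot product graph. For a general DCSBM, including a disassortative one, we may take $\kappa^2=\max_a\sum_bP_{ab}^2$, because $\|y\|^2\le y'Py$ for $y\ge0$.

We measure the error of an estimate of $\Omega$ on the scale of each node:
\[
\Loss(\hat\Omega)=\sum_{i,j}\frac{(\hat\Omega_{ij}-\Omega_{ij})^2}{\sqrt{(\delta+\delta_i)(\delta+\delta_j)}} .
\]
If all $\Omega_{ij}$ have order $d/n$ with $d\ge\delta$, the familiar rate $\|\hat\Omega-\Omega\|_F^2\le CKd$ reads $\Loss\le CK$.

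For clustering, put $w_i=\theta_i^2/\sqrt{\delta+\delta_i}$ and $t_a=\sum_{g_i=a}w_i$, and define
\[
\Err(\hat\ell)=\min_{\varpi}\sum_{a=1}^K\frac1{t_a}\sum_{i:\,g_i=a}w_i\,1\{\varpi(\hat\ell_i)\ne a\},
\qquad
\snr=\min_{a\ne b}\ \min(t_a,t_b)^2(1-P_{ab})^2 ,
\]
where $\varpi$ ranges over permutations. Thus $\Err$ adds up the weighted Hamming error rates of all communities, however small or sparse they are.

Suppose community $a$ has $\pi_an$ nodes and mean degree parameter $\bar\theta_a$. Since $x-\sqrt\delta\le x^2/\sqrt{\delta+x^2}\le x$ for $x\ge0$,
\begin{equation}\label{ta}
t_a^2\asymp\pi_a^2\,n\bar\theta_a^2\qquad\text{whenever }n\bar\theta_a^2\ge4\delta .
\end{equation}
For $K$ equal communities with edge probabilities $p>q$ and $np\ge\delta$, we get $\snr\asymp n(p-q)^2/(K^2p)$. This has the order of the Kesten--Stigum ratio when $q\asymp p$. In general, the term of $\snr$ for the pair $a,b$ involves no parameter of any other community.

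\section{Methodology and algorithms}\label{sec3}
\subsection{The square-root multiple regularized Laplacian}
Let $\hat\Delta=1+\one'A\one/(n\delta)$. For $M\ge1$, set
\begin{equation}\label{tau}
L_0=\frac{A}{4^M\delta\hat\Delta},\qquad \tau_m=\tfrac14\hat\Delta^{-2^{-m}},\qquad D_m=\tau_mI+\diag(L_{m-1}\one)\quad(1\le m\le M),
\end{equation}
and
\begin{equation}\label{W}
L_m=D_m^{-1/2}L_{m-1}D_m^{-1/2},\qquad W=D_M^{-1/2}\,L_{M-1}^{\circ1/2}\,D_M^{-1/2}.
\end{equation}
Here $\circ1/2$ denotes the entrywise square root. We have $L_m=\diag(r_m)\,A\,\diag(r_m)$ for a positive vector $r_m$. As $A$ is binary, $W=SAS$, where $S=\diag(s_i)$ and
\begin{equation}\label{s}
r_m(i)=\frac{r_{m-1}(i)}{\sqrt{D_m(i,i)}},\qquad s_i^2=\frac{r_{M-1}(i)}{D_M(i,i)}=\frac{r_M(i)^2}{r_{M-1}(i)} .
\end{equation}
Computing $S$ takes $M$ sparse matrix--vector products.

The square root is there because repeated regularization equalizes row sums, whereas noise is governed by row sums of squares. On a random $d$-regular component, $A/d$ has noise of order $d^{-1/2}$. Its entrywise square root has noise of order one for every $d$.

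\subsection{The SMRSC algorithm}
\begin{algorithm}[H]
\caption{Square-root Multiple Regularized Spectral Clustering (SMRSC)}
\begin{algorithmic}[1]
\Require $A$, $K$, $k\ge K$, $\delta$, $M$ (defaults: $k=K+1$, $\delta=24\log n$, $M=\lceil\log_2\log n\rceil$).
\Ensure an estimate $\hat\Omega$ and labels $\hat\ell$.
\State Form $W=SAS$ by \eqref{tau} and \eqref{W}.
\State Let $U$ hold $k$ leading unit eigenvectors of $W$, with eigenvalues $\lambda_1,\dots,\lambda_k$. Put $X=U\diag(\lambda_1,\dots,\lambda_k)$ and $W_k=XU'$.
\State Put $\hat\Omega=S^{-1}W_kS^{-1}$.
\State With $X_i$ the rows of $X$, choose labels $\hat\ell$ and centres $\mu_1,\dots,\mu_K\in\mathbb R^k$ that minimize $\sum_i\big\|X_i-\|X_i\|\mu_{\hat\ell_i}\big\|^2$ to within a factor $\omega\ge1$.
\end{algorithmic}
\end{algorithm}
Step 4 is K-means on the normalized rows, with weights $\|X_i\|^2$. A constant $\omega$ is attainable in polynomial time \citep{Kan}.

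\subsection{$M$-round rules}
The \emph{view} $V_M(i)$ is the isomorphism class of the rooted subgraph formed by all paths of length at most $M$ from $i$. For instance, $V_1(i)$ is the degree of $i$. An \emph{$M$-round rule} is any symmetric real function $f$ of two views, and it produces the matrix
\[
W_{ij}=A_{ij}\,f\big(V_M(i),V_M(j)\big).
\]
The rule is a \emph{normalization} if $W=SAS$ with $s_i>0$ a function of $V_M(i)$. In that case Steps 2 and 3 above define its estimate $\hat\Omega$. No regularity is required of $f$, and it may depend on $n$ and on the block parameters.

Once its tuning parameters are fixed, any composition of $M$ regularizations, with any regularizers and any exponents $\alpha,\beta$, is an $M$-round normalization. To allow tuning from the data, our lower bound holds simultaneously over very large families of rules. SMRSC picks its rule from a family of size at most $n^2$, indexed by $\hat\Delta$.

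\section{Theoretical Results}\label{sec4}
\subsection{Analysis of $W$}
We begin with the population version. Let $\bar\tau_m,\bar r_m,\bar s$ be defined by the recursion \eqref{tau}, \eqref{s} with $(\Omega,\Delta)$ in place of $(A,\hat\Delta)$.

\begin{lem}[Population scaling]\label{pop}
Under \eqref{kappa}, every node $i$ satisfies
\[
\frac1{2\kappa\sqrt{\delta+\delta_i}}\le\bar s_i^2\le\frac2{\sqrt\delta},
\qquad
\sum_j\bar s_i^2\,\Omega_{ij}\,\bar s_j^2\le4\Delta^{2^{-M}} .
\]
\end{lem}

The first bound says that no node is scaled down more than its own intrinsic degree warrants, whatever its neighbours are. The reason is that \eqref{kappa} gives $(\Omega\bar r_m)_i\le\kappa\sqrt{\delta_i}$ at every step. Apart from the regularizer, each step therefore replaces $\bar r_{m-1}(i)$ by at least its geometric mean with $1/(\kappa\sqrt{\delta_i})$.

\begin{thm}[Concentration]\label{conc}
Under \eqref{kappa}, for each $M\ge1$ the following hold with probability at least $1-C/n$: $c\bar s_i\le s_i\le C\bar s_i$ for all $i$, and
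\[
\|W-S\Omega S\|^2\le C\Delta^{2^{-M}} .
\]
\end{thm}

The constants do not grow with $M$, so additional rounds never spoil the bound.

\subsection{Main Results for SMRSC}
\begin{thm}[Upper bound]\label{upper}
Suppose \eqref{kappa} holds and $\mathrm{rank}(\Omega)\le k$. With probability at least $1-C/n$, SMRSC satisfies
\[
\Loss(\hat\Omega)\le C\kappa^2k\,\Delta^{2^{-M}} .
\]
Under the DCSBM, on the same event,
\[
\Err(\hat\ell)\le C\omega\kappa^2k\,\frac{\Delta^{2^{-M}}}{\snr}.
\]
\end{thm}

With the default $M$ we have $\Delta^{2^{-M}}\le e$. For bounded $K$ and $\kappa$, SMRSC is then consistent in every community as soon as $\snr\to\infty$. This condition is necessary for any method already in the symmetric two-block model \citep{ZZ}. By \eqref{ta}, a dense and well-separated community is recovered once its size is much larger than $\sqrt n$, the size at which spectral methods find a planted clique \citep{AKS}.

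\subsection{Main Results for $M$-round rules}
\begin{thm}[Lower bound]\label{lower}
There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $n$ be even, $M\ge1$, $K=M+3$, $0<\epsilon\le\epsilon_0$ and $\delta\ge24\log n$, and suppose that
\begin{equation}\label{range}
M2^M\log(K\delta/\epsilon)\le c_0\log n .
\end{equation}
Then there is an SBM with $K$ communities, each of size at least $\epsilon n/(2K)$, such that the eigenvalues of $P$ lie in $[1/2,3/2]$ and
\begin{equation}\label{params}
\snr\ge\delta/20,\qquad \delta\le\Delta^{2^{-M}}\le(2K/\epsilon)^9\,\delta .
\end{equation}
Two of its communities have equal size and together contain at least $(1-\epsilon)n$ nodes. Let $\sigma$ be $+1$ on the first, $-1$ on the second and $0$ elsewhere.

Fix any family of at most $\exp(n^{1/6})$ $M$-round rules. With probability at least $1-C/n$, the following hold for every rule in the family and every $1\le k\le\sqrt n$.
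\begin{enumerate}
\item[(a)] If $U$ holds $k$ leading eigenvectors of $W$, omitting any with eigenvalue zero, then $\|U'\sigma\|^2\le C\epsilon\|\sigma\|^2$.
\item[(b)] If the rule is a normalization, then $\Loss(\hat\Omega)\ge c\,(\epsilon/2K)^9\,\Delta^{2^{-M}}$.
\end{enumerate}
\end{thm}

Fix $M$ and $\epsilon$. Then \eqref{range} allows $\Delta$ to be a power of $n$. Part (b) matches the first bound of Theorem \ref{upper} up to a constant. Part (a) shows that the leading eigenvectors can miss the main division of the network although $\snr$ has order $\Delta^{2^{-M}}$. One more round repairs this.

\begin{cor}[Every round helps]\label{hier}
Fix $\epsilon\le\epsilon_0$ and $\omega$. Let $\delta=24\log n$ and
\[
1\le M\le\log_2\log n-3\log_2\log\log n .
\]
For large even $n$, Theorem \ref{lower} applies. On its model, SMRSC with $M+1$ rounds and $k=K+1$ satisfies $\Err(\hat\ell)=o(1)$ and $\|U'\sigma\|^2\ge c\|\sigma\|^2$ with probability $1-o(1)$, where $c$ does not depend on $\epsilon$.
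\end{cor}

Together with Theorem \ref{upper}, this shows that the number of rounds needed to handle all scales is $(1+o(1))\log_2\log n$.

\section{Comparison with RSC, DRSC and MRSC}\label{sec5}
The comparisons in this section are analytic; we report no simulations.

\subsection{The tuning parameters}
For $M=1$, the matrix $W$ is a multiple of the ordinary regularized Laplacian with $\tau=\delta\hat\Delta^{1/2}$. A worst-case optimal regularizer for a single step is therefore about $\sqrt{\delta\bar d}$, the geometric mean of the resolution and the average degree. It agrees in order with the customary choice $\tau=\bar d$ when $\delta\asymp\bar d$. For $M=2$, the matrix $W$ belongs to the family $D_{\tau_2}^{-\alpha}L_{\tau_1}^{\circ\beta}D_{\tau_2}^{-\alpha}$ of \citet{QW}, with $\alpha=\beta=1/2$. By Theorem \ref{lower}, no other choice of $(\alpha,\beta,\tau_1,\tau_2)$ improves on its exponent $1/4$.

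\subsection{The role of the square root}
With $\beta=1$ throughout, repetition does not improve on the exponent $1/2$ of a single step.

\begin{prop}\label{nosqrt}
Let $6$ divide $n$ and let $\delta=n^{1/4}$. There is a five-block SBM with positive semidefinite $P$ and $\snr\asymp\Delta^{1/2}\asymp n^{1/4}$ on which the following holds with probability $1-o(1)$. For all $1\le M\le n^{1/10}$, all regularizers $\tau_1,\dots,\tau_M\ge0$ and all $k\le\sqrt n$, there are two communities on whose union the rows of the $k$ leading eigenvectors of $L_M$ are positive multiples of a single vector.
\end{prop}

After row normalization, RSC, DRSC and MRSC cannot tell these two communities apart. On the same model, Theorem \ref{upper} gives $\Err=O(n^{-1/8})$ for SMRSC with $M=2$.

\section{Discussion}\label{sec6}
Each regularization can take a square root of the loss caused by unequal densities, and no local rule does better. Three limitations remain. First, we require $\delta\ge24\log n$. A community with smaller intrinsic degrees is allowed, but it is discounted in $\snr$, and we do not know whether a constant resolution works. Second, Theorem \ref{lower} concerns the eigenvectors and the low-rank fit of a reweighted adjacency matrix. It does not cover added diagonal terms, matrix inverses such as the one in DRSLIM, or arbitrary post-processing such as recursive partitioning. Third, our bounds deteriorate as $\kappa$ grows, so the right number of rounds for nearly bipartite networks is open.

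\begin{appendices}
\section{Proofs for SMRSC}
We use the inequalities of Chernoff, Bernstein and McDiarmid \citep{BLM}. We also use the following result of \citet[Corollary 3.12 and Remark 3.13]{BvH}. Let $G$ be a symmetric matrix of order at most $n$ with independent centred entries on and above the diagonal. If $|G_{ij}|\le b$ and $\max_i\sum_j\mathbb EG_{ij}^2\le v$, then
\begin{equation}\label{bvh}
\|G\|\le C\big(\sqrt v+b\sqrt{\log n}\big)\quad\text{with probability at least }1-1/n .
\end{equation}

\subsection{Proof of Lemma \ref{pop}}
Put $\rho_m=2^{m-M}\delta^{-1/2}\Delta^{-2^{-m-1}}$. Then
\[
\bar r_0=\rho_0\one,\qquad \rho_m^2=\rho_{m-1}^2/\bar\tau_m,\qquad \rho_{m-1}/\bar\tau_m=2^{m+1-M}\delta^{-1/2}.
\]
At step $m$, write $G_{ij}=\bar r_{m-1}(i)\Omega_{ij}\bar r_{m-1}(j)$ and $y_i=\bar\tau_m+\sum_jG_{ij}$. Since $y_i\ge\bar\tau_m$, induction gives $\bar r_m(i)\le\rho_m$. At step $M$ we obtain
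\[
\bar s_i^2\le\frac{\rho_{M-1}}{\bar\tau_M}=\frac2{\sqrt\delta},\qquad
\sum_j\bar s_i^2\Omega_{ij}\bar s_j^2=\sum_j\frac{G_{ij}}{y_iy_j}\le\frac1{\bar\tau_M}=4\Delta^{2^{-M}} .
\]

It remains to bound $\bar s_i$ from below. We have $\bar r_0'\Omega\bar r_0=4^{-M}n\bar d/(\delta\Delta)\le n$. For $m\ge1$,
\[
\bar r_m'\Omega\bar r_m=\sum_{i,j}\frac{G_{ij}}{\sqrt{y_iy_j}}\le\sum_{i,j}\frac{G_{ij}}2\Big(\frac1{y_i}+\frac1{y_j}\Big)\le n .
\]
So \eqref{kappa} gives $(\Omega\bar r_m)_i\le\kappa\sqrt{\delta_i}$ for all $m$. Fix $i$ and let $u_m=\rho_m/\bar r_m(i)$. Then $u_0=1$ and
\[
u_m^2=u_{m-1}^2+u_{m-1}\frac{\rho_{m-1}}{\bar\tau_m}(\Omega\bar r_{m-1})_i\le\Big(u_{m-1}+2^{m-M}\kappa\sqrt{\delta_i/\delta}\Big)^2 .
\]
Hence $u_{M-1}\le1+\kappa\sqrt{\delta_i/\delta}$, and
\[
\bar s_i^{-2}=\frac{\bar\tau_M}{\bar r_{M-1}(i)}+(\Omega\bar r_{M-1})_i\le\frac{\sqrt\delta}2u_{M-1}+\kappa\sqrt{\delta_i}\le2\kappa\sqrt{\delta+\delta_i}.
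\]
This proves the lemma.\qed

\subsection{Proof of Theorem \ref{conc}}
For a nonnegative matrix $G$, define
\begin{equation}\label{Phi}
\Phi_{G,\tau}(y)_i=-\tfrac12\log\Big(\tau e^{-2y_i}+\sum_jG_{ij}e^{y_j-y_i}\Big).
\end{equation}
Then $\log r_m=\Phi_{A,\tau_m}(\log r_{m-1})$ and $\log\bar r_m=\Phi_{\Omega,\bar\tau_m}(\log\bar r_{m-1})$. Moving $y$ by at most $\eta$ in each coordinate multiplies each term in the bracket by a factor in $[e^{-2\eta},e^{2\eta}]$. So $\Phi_{G,\tau}$ is $1$-Lipschitz in the supremum norm. It is also $\frac12$-Lipschitz in $\log\tau$.

The average degree $\one'A\one/n$ has mean in $[\bar d-1,\bar d]$ and variance at most $2\bar d/n$. By Chebyshev's inequality, $|\log(\hat\Delta/\Delta)|\le\log2$ with probability at least $1-1/n$. On this event, $\|\log r_0-\log\bar r_0\|_\infty\le1$ and $|\log(\tau_m/\bar\tau_m)|\le2^{-m}$.

We next compare $\Phi_{A,\bar\tau_m}$ and $\Phi_{\Omega,\bar\tau_m}$ at the deterministic point $\log\bar r_{m-1}$. Let
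\[
Z=\bar r_{m-1}(i)(A\bar r_{m-1})_i,\qquad z=\bar r_{m-1}(i)(\Omega\bar r_{m-1})_i,\qquad b=\rho_{m-1}^2=\bar\tau_m\rho_m^2 .
\]
The variable $Z$ is a sum of independent terms in $[0,b]$, and $0\le z-\mathbb EZ\le b$. For $x\ge1$, Bernstein's inequality gives $|Z-z|\le\sqrt{2bzx}+2bx$ with probability at least $1-2e^{-x}$. Take $x=(3+M-m)\log n$. Since $\delta\ge24\log n$, we have $\rho_m^2x\le2^{m-M}/8$. Using $\bar\tau_m+z\ge2\sqrt{\bar\tau_mz}$, we get
\[
\frac{|Z-z|}{\bar\tau_m+z}\le\rho_m\sqrt{x/2}+2\rho_m^2x\le\tfrac12\,2^{(m-M)/2}.
\]
This holds for all $i$ and $m$ with probability at least $1-4/n^2$. The $i$th coordinates of the two maps then differ by
\[
\tfrac12\Big|\log\frac{\bar\tau_m+Z}{\bar\tau_m+z}\Big|\le2^{(m-M)/2}.
\]
Combining these bounds,
\[
\|\log r_m-\log\bar r_m\|_\infty\le\|\log r_{m-1}-\log\bar r_{m-1}\|_\infty+2^{-m}+2^{(m-M)/2}.
\]
The increments have a bounded sum, so \eqref{s} yields $c\bar s_i\le s_i\le C\bar s_i$.

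It follows that $\|W-S\Omega S\|\le C\|\bar S(A-\Omega)\bar S\|$, where $\bar S=\diag(\bar s_i)$ is deterministic. The diagonal of $\bar S(A-\Omega)\bar S$ has norm at most $2/\sqrt\delta$. By Lemma \ref{pop}, \eqref{bvh} applies to its off-diagonal part with $v=4\Delta^{2^{-M}}$ and $b=2/\sqrt\delta$. As $b\sqrt{\log n}\le1$, the theorem follows.\qed

\subsection{Proof of Theorem \ref{upper}}
Work on the event of Theorem \ref{conc}, and put $Y=S\Omega S$. There is a number $\eta=c/\kappa$ such that $s_i^2\ge\eta/\sqrt{\delta+\delta_i}$ for all $i$. Since $Y$ has rank at most $k$, we have $\|W-W_k\|\le\|W-Y\|$. As $W_k-Y$ has rank at most $2k$,
\[
E:=\|W_k-Y\|_F^2\le8k\|W-Y\|^2\le Ck\Delta^{2^{-M}} .
\]
Also $E=\sum_{i,j}s_i^2s_j^2(\hat\Omega_{ij}-\Omega_{ij})^2\ge\eta^2\Loss(\hat\Omega)$. This is the first claim.

Under the DCSBM, put $u_i=s_i\theta_i$, so that $u_i^2\ge\eta w_i$. The $i$th row of $Y$ is $u_iv_{g_i}$, where $v_a=(P_{ag_j}u_j)_{j\le n}$. Identify $X_i$ isometrically with the $i$th row of $W_k$. Allowing centres in all of $\mathbb R^n$ does not lower the minimum in Step 4, since centres may be projected onto the span of $U$. For any $x$ and any $y\ne0$,
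\[
\big\|x-\|x\|\,y/\|y\|\big\|\le2\|x-y\| .
\]
So the true labels, with centres $v_a/\|v_a\|$, have cost at most $4E$, and the output has cost at most $4\omega E$. Let $\mathcal L_l$ be a line through the origin containing the $l$th output centre. By the triangle inequality,
\begin{equation}\label{lines}
\eta\sum_iw_i\,\dist^2(v_{g_i},\mathcal L_{\hat\ell_i})\le(1+2\sqrt\omega)^2E\le9\omega E .
\end{equation}

Let $a\ne b$. For any line $\mathcal L$ through the origin, $\dist^2(v_a,\mathcal L)+\dist^2(v_b,\mathcal L)$ is at least the smaller eigenvalue of the Gram matrix of $v_a,v_b$. Keeping only the coordinates in communities $a$ and $b$, we see that this Gram matrix dominates
\[
\eta\begin{pmatrix}1&P_{ab}\\P_{ab}&1\end{pmatrix}\begin{pmatrix}t_a&0\\0&t_b\end{pmatrix}\begin{pmatrix}1&P_{ab}\\P_{ab}&1\end{pmatrix}\succeq\eta\min(t_a,t_b)(1-P_{ab})^2I .
\]
Therefore $t_a\dist^2(v_a,\mathcal L)+t_b\dist^2(v_b,\mathcal L)\ge\eta\,\snr$.

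Say that community $a$ \emph{matches} cluster $l$ if $t_a\dist^2(v_a,\mathcal L_l)<\eta\,\snr/2$. Each cluster matches at most one community. Let $\Sigma$ be the sum of $w_i/t_{g_i}$ over the nodes whose community does not match their cluster. By \eqref{lines}, $\Sigma\le18\omega E/(\eta^2\snr)$.

A community with no match contributes $1$ to $\Sigma$. As there are $K$ clusters, the communities with several matches are no more numerous than those with none, so there are at most $\Sigma$ of them. Choose a permutation that pairs each community having exactly one match with that cluster. It gives $\Err(\hat\ell)\le2\Sigma$.\qed

\section{Proofs for $M$-round rules}
\subsection{The model}
Choose $\gamma\in[\epsilon/(2K),\epsilon/K]$ such that $\gamma n$ is an even integer. Communities $1,\dots,M$ are the \emph{masks} and community $M+1$ is the \emph{decoy}. Each of these has $\gamma n$ nodes, and their union $H$ has $|H|\le\epsilon n$. The remaining set $B$ is divided equally between the two \emph{targets}, $M+2$ and $M+3$. Let $\pi_a$ be the proportions.

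The decoy will be so much denser than the targets that its noise exceeds their signal. A rule must therefore weight it differently. Each mask delays by one round the moment at which the decoy can be recognized.

Put
\[
p=\delta^2/\gamma^4,\qquad h_M=p/\gamma,\qquad h_{m-1}=(2Kh_m/\gamma)^2/\delta\quad(m=M,\dots,1).
\]
Let $\Omega_{ij}=N_{g_ig_j}/n$, where $N$ is defined as follows. On the last three indices, $N=\diag(h_M,\delta,\delta)$. Then, for $m=M,\dots,1$ in turn,
\begin{equation}\label{N}
N_{mm}=h_{m-1},\qquad N_{am}=N_{ma}=\frac1\gamma\Big(h_m-\sum_{b>m}N_{ab}\pi_b\Big)\quad(a>m).
\end{equation}
By downward induction, $N_{ab}\le h_m$ for $a,b>m$, and $0<N_{am}\le h_m/\gamma$ for $a>m$. The matrix $N$ is invariant under exchanging the two targets.

Every diagonal entry of $N$ is at least $\delta$. So $P_{ab}=N_{ab}/\sqrt{N_{aa}N_{bb}}\le1/(2K)$ for $a\ne b$, and the eigenvalues of $P$ lie in $[1/2,3/2]$. Moreover $t_a\ge\pi_a\sqrt{N_{aa}/2}$, which gives $\snr\ge\delta/20$ when $\epsilon\le0.1$.

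With $Q=(2K/\gamma)^2$, the recursion reads $Qh_{m-1}/\delta=(Qh_m/\delta)^2$. Since $\gamma^2h_0\le\bar d\le h_0$,
\[
\delta^{2^M}\le(h_1/\delta)^2\le\Delta\le Qh_0/\delta=(4K^2\delta/\gamma^7)^{2^M}.
\]
This proves \eqref{params}. Let $d_*=2h_0$, which exceeds $16$, $1/\epsilon$ and $\delta/\gamma^2$. If $c_0$ is small, then \eqref{range} forces $n$ to be large and
\begin{equation}\label{small}
d_*^{M+5}\le n^{1/20}.
\end{equation}

\subsection{Three lemmas}
Let $\mathcal T$ be the labelled Galton--Watson tree in which the root has label $a$ with probability $\pi_a$, and a node with label $a$ has independent Poisson$(N_{ab}\pi_b)$ numbers of children with labels $b$. Let $\mathcal T_m(a)$ be the law of this tree given root label $a$, cut at depth $m$ and stripped of labels.

\begin{lem}\label{same}
For $0\le m\le M$, the law $\mathcal T_m(a)$ is the same for all $a>m$.
\end{lem}
\begin{proof}
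The case $m=0$ is trivial. Let $a>m\ge1$. The subtrees of the root form a Poisson process with intensity $\sum_bN_{ab}\pi_b\mathcal T_{m-1}(b)$. By induction, the laws $\mathcal T_{m-1}(b)$ with $b\ge m$ coincide. By \eqref{N}, their total coefficient is $h_m$, and the coefficient of each $b<m$ is $h_b-h_{b+1}$. None of these numbers depends on $a$.
\end{proof}

\begin{lem}\label{good}
With probability at least $1-C/n$, the following hold.
\begin{enumerate}
\item[(i)] All degrees are at most $d_*$, and each node of $B$ has at most $\delta$ neighbours in $B$.
\item[(ii)] The restriction of $A-\Omega$ to $B$ has norm at most $C\sqrt\delta$, and its restriction to the decoy has norm at most $C\sqrt p$.
\item[(iii)] For every $J\subset B$ with $|J|\le\epsilon n$, we have $\|\Pi_J\sigma\|\le\sqrt n/4$. Here $\Pi_J$ is the orthogonal projection of $\mathbb R^B$ onto the span of the columns of $A_{BH}$ and the coordinate vectors indexed by $J$.
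\end{enumerate}
\end{lem}
\begin{proof}
The means in (i) are at most $d_*/2$ and $\delta/2$, so Chernoff's bound applies. Part (ii) follows from \eqref{bvh}.

For (iii), pair the nodes of one target with those of the other. The rows of $A_{BH}$ are independent and identically distributed. We may therefore replace $\sigma$ by a vector equal to $\pm(1,-1)$ on each pair, with uniform signs independent of one another and of $A_{BH}$. Fix $A_{BH}$ and $J$. Then $\|\Pi_J\sigma\|$ is a convex $\sqrt2$-Lipschitz function of the signs, and its second moment is at most $2\,\mathrm{rank}(\Pi_J)\le4\epsilon n$. By Talagrand's inequality \citep{BLM}, such a function exceeds its mean by $x$ with probability at most $Ce^{-cx^2}$. So the bound fails for this $J$ with probability at most $Ce^{-cn}$. There are at most $(e/\epsilon)^{\epsilon n}$ sets $J$, and a union bound finishes the proof when $\epsilon_0$ is small.
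\end{proof}

\begin{lem}\label{local}
Let $\phi(i)$ be a function of the labelled view of depth $M+2$ at $i$, with $|\phi(i)|\le1+\deg(i)^2$. The probability that all degrees are at most $d_*$ and
\[
\Big|\sum_i\phi(i)-n\,\mathbb E_{\mathcal T}\phi\Big|>n^{2/3}
\]
is at most $\exp(-n^{1/5})$.
\end{lem}
\begin{proof}
Encode the graph by $n$ independent coordinates, the $j$th listing the edges from $j$ to earlier nodes. Take two graphs of maximum degree at most $d_*$ that differ in $q$ coordinates. Their views differ at no more than $4qd_*^{M+2}$ nodes, so their sums differ by at most $16qd_*^{M+4}\le qn^{1/20}$. Extend the sum from these graphs to all graphs, keeping this Lipschitz constant and the bound $2d_*^2n$. By McDiarmid's inequality, the extension is within $n^{2/3}/2$ of its mean, except with probability $2\exp(-n^{7/30}/2)$.

To find the mean, couple the breadth-first exploration from a uniform node with $\mathcal T$, stopping if a degree exceeds $d_*$. At most $v=2d_*^{M+2}$ nodes are found. At each step, the coupling of Bernoulli and Poisson variables fails, or an edge leads to a node already found, with probability at most $C(d_*^2+vd_*)/n$. The total failure probability is at most $Cd_*^{2M+5}/n$. Degrees above $d_*$ change either expected sum by $O(1)$, by Chernoff's bound and $d_*\ge\delta^2$. Hence the mean of the extension is within $Cd_*^{2M+7}\le n^{2/3}/2$ of $n\mathbb E_{\mathcal T}\phi$.
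\end{proof}

We will apply Lemma \ref{local} to $O(n)$ deterministic functions for each rule. With probability at least $1-C/n$, Lemma \ref{good} and all these applications hold for the whole family. We work on this event.

Each node shares a neighbour with fewer than $d_*^2$ other nodes, and rows of $W$ whose nodes share no neighbour are orthogonal. Greedy selection therefore gives, for $k\le\sqrt n$:
\begin{equation}\label{rows}
\text{if at least $d_*^2\sqrt n$ rows of $W$ have norm at least $x$, then $|\lambda_k|\ge x$.}
\end{equation}

\subsection{Proof of Theorem \ref{lower}(a)}
Consider ordered pairs $(i,j)$ of adjacent nodes. A pair has kind 1 if $i\in H$ and $j\in B$, kind 2 if both nodes lie in the decoy, and kind 3 if both lie in $B$. Apply the rule to $\mathcal T$, with root $o$. Let $\nu_l(F)$ be $n$ times the expected number of pairs $(o,j)$ of kind $l$ with $|W_{oj}|\in F$.

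By the Palm formula for Poisson processes, the tree seen from such a pair consists of two independent Galton--Watson trees joined at their roots. The weight of the pair depends only on these two trees, unlabelled and cut at depth $M$. By Lemma \ref{same}, $\nu_2$ and $\nu_3$ are proportional. Their masses are $\gamma np\ge n\delta^2$ and at most $n\delta/2$, so
\begin{equation}\label{nu}
\nu_3\le\nu_2/(2\delta).
\end{equation}

Put $\nu=\nu_1+\nu_2$. Let $\zeta$ be the least nonnegative number with $\nu((\zeta,\infty))\le n^{0.9}$. Then $\nu([\zeta,\infty))\ge n^{0.9}$, so
\[
V:=\int\min(x,\zeta)^2\,d\nu(x)\ge n^{0.9}\zeta^2 .
\]
Let $\tilde W$ be $W$ with its entries clipped to $[-\zeta,\zeta]$. Let $\tilde\sigma$ be $\sigma$ set to zero at both ends of every edge with $|W_{ij}|>\zeta$. Then $W\tilde\sigma=\tilde W\tilde\sigma$. By \eqref{nu} and Lemma \ref{local}, $\|\sigma-\tilde\sigma\|^2\le2n^{0.9}\le\epsilon n$. It therefore suffices to show that $\|U'\tilde\sigma\|^2\le12\epsilon n$.

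If $\zeta=0$, then $W\tilde\sigma=0$ and $U'\tilde\sigma=0$. Suppose $\zeta>0$. We claim that
\begin{equation}\label{three}
\sum_{(i,j)\text{ of kind 1 or 2}}\tilde W_{ij}^2\ge\frac V2,\qquad
\sum_{i,j\in B}\tilde W_{ij}^2\le\frac V\delta,\qquad
\sum_{i\in H}(\tilde W\tilde\sigma)_i^2\le2V .
\end{equation}
After division by $\zeta^2$, each sum has the form required in Lemma \ref{local}. So it is within $n^{2/3}\zeta^2\le V/(2\delta)$ of its value on the tree. The first tree value is $V$, and the second is at most $V/(2\delta)$ by \eqref{nu}.

For the third, expand the square at a root in $H$. Exchange the two target labels throughout the subtree of one child. This preserves the law of the tree and all weights, and it changes the sign of $\tilde\sigma$ at that child only among the children. The cross terms thus have mean zero, and the tree value is at most $V$. This proves \eqref{three}.

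By Cauchy--Schwarz and Lemma \ref{good}(i), $(\tilde W\tilde\sigma)_i^2\le\delta\sum_{j\in B}\tilde W_{ij}^2$ for $i\in B$. Hence $\|W\tilde\sigma\|^2\le3V$.

Each node $i\in H$ contributes at most $d_*\zeta^2$ to the first sum in \eqref{three}. The nodes that contribute less than $V/(4\epsilon n)$ account for at most $V/4$ in total. So at least $n^{0.9}/(4d_*)\ge d_*^2\sqrt n$ rows of $W$ have squared norm at least $V/(4\epsilon n)$. By \eqref{rows}, $\lambda_k^2\ge V/(4\epsilon n)$, and
\[
\|U'\tilde\sigma\|^2\le\|W\tilde\sigma\|^2/\lambda_k^2\le12\epsilon n .
\]
This proves (a).\qed

\subsection{Proof of Theorem \ref{lower}(b)}
Let $q(u)$ and $q_B(u)$ be the fractions of nodes with $s_i^2\ge u$ in the decoy and in $B$. Put $q_0=\gamma/\delta$. By Lemma \ref{same}, the law of $s_o^2$ on the tree is the same for a decoy root and a target root. Apply Lemma \ref{local} to the indicators of $s_i^2\ge u$ and of $s_i^2>u$ in each of the two sets, with $u$ ranging over the $(j/n)$-quantiles of that law. By monotonicity and \eqref{small},
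\[
\sup_u|q_B(u)-q(u)|\le2(n^{-1/3}/\gamma+1/n)\le q_0 .
\]

Let $u_*$ be the largest $u$ with $q(u)\ge q_0$. For $0<u\le u_*$, let $F$ be the set of decoy nodes with $s_i^2\ge u$. We have $q(u)\sqrt p\ge1/\gamma$. So, for small $\epsilon_0$, Lemma \ref{good}(ii) gives
\[
\one_F'A\one_F\ge\big(pq(u)-C\sqrt p\big)|F|\ge pq(u)|F|/2 .
\]
Hence at least $pq(u)|F|/(4d_*)\ge n/(4d_*)$ nodes of $F$ have at least $pq(u)/4$ neighbours in $F$. By \eqref{rows}, $|\lambda_k|\ge u\sqrt{pq(u)}/2>0$. With $\Lambda=2|\lambda_k|/\sqrt p$, we obtain
\[
q_B(u)\le2q(u)\le2\Lambda^2/u^2\quad(0<u\le u_*),\qquad u_*\le\Lambda\sqrt{\delta/\gamma}.
\]

Call $j\in B$ \emph{heavy} if $s_j^2>u_*$, and \emph{light} otherwise. Then
\[
\sum_{j\text{ light}}s_j^2\le n\int_0^\infty\min(1,2\Lambda^2/u^2)\,du\le3\Lambda n .
\]
There are at most $2q_0n$ heavy nodes. So the set $J$ of their neighbours in $B$ has $|J|\le2\gamma n\le\epsilon n$.

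Let $y=\sigma-\Pi_J\sigma$, extended by zero to $H$. Then $\|y\|^2\le n$, and $Ay$ vanishes on $H$ and at every heavy node. For $j\in B$ we have $|(\Omega y)_j|\le\delta\|y\|_1/n\le\delta$. Writing $A=\Omega+(A-\Omega)$ on $B$ and using Lemma \ref{good}(ii),
\[
\|SAy\|^2\le2\delta^2\sum_{j\text{ light}}s_j^2+Cu_*\delta n\le C\Lambda\delta^2n/\sqrt\gamma .
\]
For any vector $z$ we have $|z'W_kz|\le\|Wz\|^2/|\lambda_k|$. Taking $z=S^{-1}y$ gives
\[
|y'\hat\Omega y|\le\frac{\|SAy\|^2}{|\lambda_k|}\le\frac{C\delta^2n}{\sqrt{\gamma p}}=C\gamma^{3/2}\delta n .
\]

On the other hand, $\Omega_{BB}=\frac\delta{2n}(\one\one'+\sigma\sigma')$, and $\sigma'y=|B|-\|\Pi_J\sigma\|^2\ge n/2$ by Lemma \ref{good}(iii). So $y'\Omega y\ge\delta n/8$. For small $\epsilon_0$, it follows that $\|(\hat\Omega-\Omega)_{BB}\|\ge\delta/16$. Since $\delta_i=\delta$ on $B$, we get $\Loss(\hat\Omega)\ge\delta/512$. Now \eqref{params} gives (b).\qed

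\subsection{Proof of Corollary \ref{hier}}
The left side of \eqref{range} is $O(\log n/\log\log n)$, so Theorem \ref{lower} applies. Its model has $\kappa=1$ and $K=O(\log\log n)$. By \eqref{params} and Theorem \ref{upper} with $M+1$ rounds,
\[
\Err(\hat\ell)\le C\omega K(2K/\epsilon)^{9/2}\delta^{-1/2}=o(1).
\]
The nonzero eigenvalues of $Y=S\Omega S$ are at least $c\min_at_a\ge c\sqrt\delta$, because $P\succeq I/2$. By Theorem \ref{conc}, $\|(I-UU')Y\|\le2\|W-Y\|=o(\sqrt\delta)$. The vector $S\sigma$ lies in the range of $Y$, so its angle with the span of $U$ is $o(1)$. Finally, $\bar s$ is constant on $B$ by symmetry, so $\sigma'S\sigma\ge c\|\sigma\|\|S\sigma\|$ by Theorem \ref{conc}. Hence $\|U'\sigma\|\ge c\|\sigma\|$.\qed

\section{Proof of Proposition \ref{nosqrt}}
Put $x=25\delta$. Take three components of $n/3$ nodes each, on which $\theta$ is constant and $\Omega$ has row sums $d_1=\delta$, $d_2=\delta x$ and $d_3=\delta x^2$. The second component is one community. Each component $j\in\{1,3\}$ consists of two equal communities with mixing entry $1-\frac12\sqrt{\delta/d_j}$. Then $\snr\asymp\delta$ and $\Delta\asymp\delta^2$.

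By Chernoff's bound and \eqref{bvh}, the following hold with probability $1-o(1)$. Each component is connected. Its degrees are $(1\pm\xi)d_j$, where $\xi=C\sqrt{\log n/\delta}$. The restriction of $A-\Omega$ to it has norm at most $C\sqrt{d_j}$.

On components $1$ and $3$, the second singular value of $A$ is then at most $\sqrt{\delta d_j}$. On component $2$, the squared singular values sum to at least $nd_2/6$. The first singular value is at most $2d_2$, and the others are at most $C\sqrt{d_2}$. So the $k$th is at least $\sqrt{d_2}/2$ for $k\le\sqrt n$.

On a $d$-regular graph, $L_m=A/\psi_m(d)$, where $\psi_0$ is constant and $\psi_m(d)=\tau_m\psi_{m-1}(d)+d$. Hence $\psi_M(d)=a+bd$ for some $a,b\ge0$ that do not depend on $d$. At a vector that is constant on a component, one step of \eqref{Phi} on our graph differs from the regular recursion by at most $\xi$. The map \eqref{Phi} is $1$-Lipschitz and $M\xi=o(1)$. So, uniformly in the regularizers, the singular values of $L_M$ on component $j$ are those of $A$ multiplied by $(1+o(1))/(a+bd_j)$.

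Let $\chi(d)=\sqrt d/(a+bd)$. Since $1/\chi(d)=a/\sqrt d+b\sqrt d$, some $j\in\{1,3\}$ has $\chi(d_j)\le2\chi(d_2)/\sqrt x$. On that component, the second singular value of $L_M$ is at most $(2/5+o(1))\chi(d_2)$. The $k$th singular value of the whole matrix $L_M$ is at least $(1/2-o(1))\chi(d_2)$. Each of the $k$ leading eigenvectors therefore restricts on component $j$ to a multiple of that component's Perron vector, which is positive.\qed
\end{appendices}
\end{document}
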